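# LEARNABILITY OF RELATIVELY QUANTIFIED FORMULAS OVER INFINITE DOMAINS AND UNKNOWN BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bulatov, Chen and Dalmau classified the learnability of relatively quantified generalized formulas over a finite basis on a finite domain. We extend the classification to every basis of bounded arity on a countable domain, for formulas that list a finite range for each variable. If the basis has a conservative generalized majority-minority polymorphism, its formulas are polynomially learnable with equivalence queries. A single algorithm handles all such bases. It is told neither the domain, nor the basis, nor the polymorphism, and its number of queries is of optimal order. For every other basis the formulas are not polynomially predictable with membership queries, provided that local pseudorandom generators of polynomial stretch exist. This holds even if every finite part of the domain is learnable. The dichotomy persists when arbitrary unary quantifiers, such as counting and parity quantifiers, are added.

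## 1. Introduction

Learning the set of models of a formula is intractable in general [2], so one looks for restrictions under which it becomes feasible. A systematic way to restrict formulas, due to Schaefer [22], is to allow only conjunctions of predicates from a given set, called the *basis*.

Dalmau [9] classified the learnability of the quantified formulas over each finite Boolean basis. Dalmau and Jeavons [10] showed that on any finite domain the answer depends only on the *polymorphisms* of the basis. Bulatov, Chen and Dalmau [6] then considered *relatively quantified* formulas, in which a quantifier may range over any subset of the domain. Their main theorem concerns a finite basis on a finite domain. The formulas are learnable with equivalence queries if the basis has a conservative *generalized majority-minority* (GMM) polymorphism, and otherwise they are cryptographically hard to predict, even with membership queries.

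The classification of finite bases on finite domains has since been completed for ordinary quantifiers too. Idziak, Marković, McKenzie, Valeriote and Willard [16] gave a learning algorithm for bases with an *edge* polymorphism. Chen and Valeriote [8], using a theorem of Barto [3], proved hardness in all remaining cases.

These results are tied to a fixed finite domain in two ways. First, the algorithms evaluate the polymorphism. A conservative edge polymorphism can be found from the tables of a finite basis [7], but this does not help when the basis is unknown, or is undecidable on an infinite domain. Second, the hardness proofs find an obstruction inside one finite structure. On an infinite domain there may be no such obstruction (Example 2).

In this paper we remove the finiteness of the domain from the theorem of [6], and we weaken the finiteness of the basis to a bound on its arities. The criterion stays the same. The positive half is stronger even for finite domains, because one algorithm serves all bases and its running time is polynomial in the size of the domain. We also determine the order of the optimal number of queries, and we extend the classification to arbitrary unary quantifiers. Our negative half assumes local pseudorandom generators. This assumption differs from those of [6, 8], and we do not claim that it is weaker.

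The positive result rests on a description of invariant relations by small projections and parity equations, which does not mention the polymorphism. Its closest predecessors are the analysis of critical relations by Kearnes and Szendrei [19] and Zhuk [23], and the description of conservative minority relations by Bodirsky and Moorhead [5]. For the negative result we turn any definition of a wide clause into a definition of a wide disjunction of long conjunctions. The exponent in its size depends only on the arity of the basis. We then embed a pseudorandom function. The use of local generators for hardness of learning follows Daniely and Vardi [11].

## 2. Preliminaries

2.1. **Formulas.** We write $[n]=\{1,\dots,n\}$, and $\mathrm{pr}_I$ denotes projection onto the coordinates in $I$. The *domain* $A$ is a finite or countably infinite set with at least two elements. A *basis* $\Gamma$ is a countable set of relations on $A$. Elements and relations are named by strings in any fixed way. The relations need not be decidable.

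**Definition 1.** A formula of $\forall\exists_{\mathrm r}$-Form($\Gamma$) is built from atoms over $\Gamma$ by conjunctions, possibly empty, and by quantifiers $\exists(x\in B)$ and $\forall(x\in B)$. Here the *range* $B$ is a finite subset of $A$, given as a list. The formula $\Phi$ comes with variables $x_1,\dots,x_n$, $n\ge1$, that include all its free variables, and with finite ranges $B_1,\dots,B_n$ for them. It defines the relation $R_\Phi$ of satisfying tuples in $B_1\times\dots\times B_n$. The formulas without universal quantifiers are called *existential* and form the class $\exists_{\mathrm r}$-Form($\Gamma$).

The size $|\Phi|$ is the length of the formula together with its ranges. We put $N=|B_1|+\dots+|B_n|$, so that $N\le|\Phi|$. When $A$ is finite and every $B_i$ equals $A$, we recover the formulas of [6]. We use elements of $A$ as constants, since $\exists(x\in\{a\})$ simulates the constant $a$.

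2.2. **Learning Preliminaries.** In exact learning with equivalence queries [1], the learner proposes a hypothesis. It is either told that the hypothesis equals $R_\Phi$ or given a tuple on which the two differ. Hypotheses may be *improper*, that is, they need not be formulas. The running time, and the time needed to evaluate a hypothesis, must be polynomial in $|\Phi|$. The learner is not given the ranges.

In prediction with membership queries [2], the learner receives an accuracy $\epsilon$ and a bound $s\ge|\Phi|$. It may draw labelled examples from an unknown distribution and ask whether tuples of its choice lie in $R_\Phi$. It then receives one unlabelled example and, without further queries, must classify it correctly with probability at least $1-\epsilon$. A class is *polynomially predictable with membership queries* if this can be done, for every distribution, in time polynomial in $s$ and $1/\epsilon$.

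A *local generator* is a sequence of maps $G_n:\{0,1\}^n\to\{0,1\}^{n^2}$ with two properties:

- each output bit depends on at most $d$ input bits, for a constant $d$;
- every family of polynomial-size circuits has advantage $n^{-\omega(1)}$ in distinguishing $G_n(\sigma)$, for uniform $\sigma$, from a uniform string.

By composition, stretch $n^{1+\delta}$ for some $\delta>0$ suffices. The existence of such generators is a standard assumption. Candidates go back to Goldreich [13], and the assumption is used, for instance, in [17].

2.3. **Polymorphisms.** Operations are applied to tuples coordinatewise. An operation is a *polymorphism* of $\Gamma$ if every relation of $\Gamma$ is closed (*invariant*) under it. It is *conservative* if it always returns one of its arguments.

For finite $B\subseteq A$, let $\mathcal C_B$ be the set of conservative operations on $B$ that preserve the restrictions to $B$ of the relations of $\Gamma$. This set contains the projections and is closed under composition. The relation *generated* by tuples $s_1,\dots,s_m$ over $B$ is $\{f(s_1,\dots,s_m): f\in\mathcal C_B\}$. We need the following form of the usual Galois connection [12].

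**Lemma 1.**

(1) *$R_\Phi$ is invariant under every conservative polymorphism of $\Gamma$. If all ranges of $\Phi$ lie in the finite set $B$, then $R_\Phi$ is invariant under $\mathcal C_B$.*

(2) *Let $R\subseteq B^n$ be nonempty and invariant under $\mathcal C_B$, and suppose that no two coordinates agree on all tuples of $R$. Then $R=R_\Phi$ for an existential formula in which $x_i$ has range $\mathrm{pr}_iR$.*

**Proof.** (1) Conservative operations preserve all unary relations, and invariance survives conjunction and projection. The formula $\forall(x\in C)\Psi$ is equivalent to the conjunction of the formulas $\exists(x\in\{c\})\Psi$, $c\in C$.

(2) Let $m=|R|$. Take one variable for each $c\in B^m$, with the set of entries of $c$ as its range. Include the atom $P(c_1,\dots,c_l)$, for $P\in\Gamma$, whenever $P$ holds in all $m$ coordinates. Finitely many of these atoms suffice, and their solutions are exactly the $m$-ary members of $\mathcal C_B$. Write the tuples of $R$ as the rows of a matrix. Its columns are $n$ distinct variables. Quantifying all other variables existentially defines $R$. ■

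For $k\ge2$, a *$k$-edge operation* is a $(k+1)$-ary operation $e$ satisfying
$$e(y,y,x,x,\dots,x)=e(y,x,y,x,\dots,x)=x,$$
and $e(x,\dots,x,y,x,\dots,x)=x$ whenever the single $y$ is in one of the positions $4,\dots,k+1$.

A *$k$-cube operation* has one argument for each nonempty $J\subseteq[k]$. For every $i\in[k]$, it returns $x$ when the arguments with $i\in J$ equal $y$ and the others equal $x$.

**Theorem 1** ([4])**.** *For $k\ge2$, an algebra has a $k$-cube term operation if and only if it has a $k$-edge term operation.*

## 3. Main Result

**Definition 2** ([6])**.** An operation $f$ of odd arity at least 3 is a *GMM operation* if each two-element set $\{a,b\}$ is of one of the following two kinds. Consider the argument lists with $x$ in one position and $y$ in all others, where $\{x,y\}=\{a,b\}$. On a *majority pair*, $f$ returns $y$ for all these lists. On a *minority pair*, it returns $x$ for all of them.

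**Definition 3.** A *clause of width $K$* is a relation
$$\big(\{a_1,b_1\}\times\dots\times\{a_K,b_K\}\big)\setminus\{(a_1,\dots,a_K)\},\qquad a_i\ne b_i .$$
The *width* $w(\Gamma)\in\{1,2,\dots,\infty\}$ is the supremum of the widths of the clauses defined by existential formulas over $\Gamma$.

Fixing a variable to $a_i$ shortens a clause, so clauses of every finite width up to $w(\Gamma)$ are definable.

**Theorem 2.** *Let $\Gamma$ be a basis of bounded arity on a countable domain $A$.*

(1) *Suppose that $\Gamma$ has a conservative GMM polymorphism. Then $w=w(\Gamma)$ is finite. The algorithm of Figure 1, which depends on neither $A$ nor $\Gamma$, learns* $\forall\exists_{\mathrm r}$-Form($\Gamma$) *in polynomial time with at most $N^w+N+w+1$ improper equivalence queries. Every deterministic exact learner needs $\Omega(N^w)$ queries in the worst case, even if it knows $\Gamma$ and may also ask membership queries.*

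(2) *Otherwise, if local generators exist,* $\exists_{\mathrm r}$-Form($\Gamma$) *is not polynomially predictable with membership queries.*

**Example 1.** Let $\Gamma$ consist of the order of $\mathbb Q$ and the graphs of countably many monotone functions, computable or not. The ternary median is a conservative GMM polymorphism, so part (1) applies.

The next example shows that part (2) cannot be obtained by applying the known theorems to a finite subset of the domain.

**Example 2.** On $A=\mathbb N\times(\mathbb N\cup\{\bot,\top\})$ consider the two binary relations
$$S=\{((i,z),(i+1,z)):i,z\in\mathbb N\},$$
$$E=\{((i,z),(i,y)):i,z\in\mathbb N,\ y\in\{\bot,\top\},\ z\ne i\text{ or }y=\top\}.$$
In $\bigwedge_{i<K}S(z_i,z_{i+1})\wedge\bigwedge_{i\le K}E(z_i,y_i)$, quantify each $z_i$ existentially over $\{i\}\times[K]$. This defines a clause of width $K$. Hence the width is infinite and part (2) applies.

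Nevertheless, every finite $B\subseteq A$ with $|B|\ge2$ carries a GMM operation in $\mathcal C_B$. Call the sets $\{i\}\times\mathbb N$ and $\{i\}\times\{\bot,\top\}$ *sorts*, and take an odd arity greater than $|B|^2$. Select the most frequent sort among the arguments; it fills more than $|B|$ positions. If it is $\{i\}\times\mathbb N$, return its most frequent element. If it is $\{i\}\times\{\bot,\top\}$, return $(i,\top)$ when this element occurs at least twice, and $(i,\bot)$ otherwise. Break all ties by first occurrence. Every pair is a majority pair, and $S$ is preserved. So is $E$, because a returned element $(i,i)$ occurs at least twice.

The proof also gives a statement about growing finite domains.

**Corollary 1.** *Let $\Gamma_1,\Gamma_2,\dots$ be bases on finite domains, with a common bound on their arities. If they have conservative GMM polymorphisms of bounded arity, then the union of the classes* $\forall\exists_{\mathrm r}$-Form($\Gamma_i$) *is polynomially learnable with equivalence queries, by a learner that is not told $i$. Otherwise, if local generators exist, this union is not polynomially predictable with membership queries.*

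We can also enlarge the supply of quantifiers.

**Definition 4.** A *unary quantifier* $Q$ consists of a finite set $B\subseteq A$ and a family of *accepted* subsets of $B$. The *fibre* of a formula $\varphi(x,z)$ at a tuple $u$ is $\{c\in B:\varphi(u,c)\}$. The formula $Qz\,\varphi$ holds at $u$ if this fibre is accepted. We call $Q$ *monotone over* $\Gamma$ if no existential formula over $\Gamma$ has an accepted fibre contained in one of its rejected fibres. For a countable set $\mathcal Q$ of unary quantifiers, Form($\Gamma,\mathcal Q$) is the class obtained by allowing them in Definition 1.

**Theorem 3.** *Let $\Gamma$ be as in Theorem 2. If $\Gamma$ has a conservative GMM polymorphism and every $Q\in\mathcal Q$ is monotone over $\Gamma$, then the same algorithm learns* Form($\Gamma,\mathcal Q$) *within the same bounds. Otherwise, if local generators exist,* Form($\Gamma,\mathcal Q$) *is not polynomially predictable with membership queries.*

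For instance, the quantifiers "at least $j$ elements of $B$" may always be added. Adding "exactly one element of $\{0,1\}$" to the basis $\{\le\}$ on $\{0,1\}$ destroys learnability.

Two hypotheses of Theorem 2 cannot simply be dropped.

- *Finite ranges for the free variables.* Every conservative operation preserves every unary relation, including undecidable ones. Bound variables, in contrast, could have infinite ranges without affecting the proof of part (1).
- *Bounded arity.* The basis of all positive Boolean clauses has infinite width. Its formulas define monotone CNF formulas with some variables fixed to 0. These are learnable with membership and equivalence queries: run Angluin's algorithm [1] on the variables seen with value 1 in a positive example, and restart when a new one appears. See [10] for infinite Boolean bases.

The positive results are proved in Section 4 and the negative results in the appendix.

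## 4. Positive Learnability Results

We first relate the width to polymorphisms. We then describe the invariant relations, and finally turn the description into an algorithm.

### 4.1. Width and polymorphisms.

Given a clause, we write $a^J$ for the tuple with $b_i$ at the coordinates $i\in J$ and $a_i$ elsewhere. We omit braces in superscripts. The next lemma adapts the local criterion for cube terms of Kazda and Zhuk [18].

**Lemma 2.** *For $k\ge2$, $\Gamma$ has a conservative $k$-edge polymorphism if and only if $w(\Gamma)<k$.*

**Proof.** A $k$-edge operation maps $a^{12},a^1,a^2,\dots,a^k$ to $a^\emptyset$, so it preserves no clause of width $k$. By Lemma 1, this gives one direction.

Suppose that $w(\Gamma)<k$, and fix a finite $B\subseteq A$. For $i\in[k]$ let $u_i,v_i$ be tuples over $B$ of equal length. Let $c^J$ be the concatenation whose $i$th block is $v_i$ if $i\in J$ and $u_i$ otherwise. We show, by induction on the total length, that the relation $R$ generated by the tuples $c^J$, $J\ne\emptyset$, contains $c^\emptyset$.

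This is trivial if some $u_i$ equals $v_i$. Suppose next that all blocks have length one and $c^\emptyset\notin R$. Then $R$ is a clause of width $k$, by conservativity. It is definable by Lemma 1, a contradiction.

In the remaining case we may split the first block into two nonempty parts, say $u_1=(u',u'')$. By induction, ignoring the second part, $R$ contains a tuple $((u',z),u_2,\dots,u_k)$. Its first block equals $g(u_1,v_1)$ for some binary $g\in\mathcal C_B$. For nonempty $J\subseteq\{2,\dots,k\}$, the tuple $g(c^J,c^{J\cup\{1\}})\in R$ has first block $(u',z)$ and agrees with $c^J$ elsewhere. So $R$ contains all the generators obtained when $v_1$ is replaced by $(u',z)$. These all begin with $u'$. By induction, now ignoring the first part, they generate $c^\emptyset$.

Now choose $u_i,v_i$ so that their coordinates run through all pairs of elements of $B$. We obtain a $k$-cube operation in $\mathcal C_B$, and by Theorem 1 a $k$-edge operation. The domain $A$ is an increasing union of finite sets, and conservative operations restrict to subsets. König's lemma therefore gives a conservative $k$-edge polymorphism on $A$. ■

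**Lemma 3.** *If $\Gamma$ has a conservative GMM polymorphism of arity $m$, then $w(\Gamma)\le m$. If $w(\Gamma)$ is finite, then $\Gamma$ has a conservative GMM polymorphism whose arity depends only on $w(\Gamma)$.*

**Proof.** Let $f$ be a conservative GMM operation of arity $m$, and consider a clause of width $m+1$. If two of its pairs are minority pairs, say the first two, then $f(a^1,a^{12},\dots,a^{12},a^2)=a^\emptyset$. Otherwise $m$ of them are majority pairs, say the first $m$, and $f(a^1,\dots,a^m)=a^\emptyset$. So the clause is not invariant.

For the converse put $k=w(\Gamma)+1$. By Lemma 2, it suffices to find one term in $e$ that is a GMM operation on each of the finitely many algebras $(\{0,1\};e)$ with $e$ a $k$-edge operation. Recall that a *near-unanimity* operation has arity at least 3 and returns $x$ whenever all but one of its arguments equal $x$. By Post's classification [21], an idempotent Boolean clone contains a near-unanimity operation, or consists of sums modulo 2 of odd numbers of variables, or preserves clauses of every width. The edge operation excludes the last case.

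Given terms $g_1,g_2$, substitute copies of $g_2$ on disjoint variables into $g_1$. The result is a near-unanimity operation wherever $g_1$ or $g_2$ is. Hence one term $g$ is a near-unanimity operation on all the algebras of the first kind. Adding a dummy variable if necessary, we make its arity $m$ odd.

On the algebras of the second kind, the edge identities force $e=x_1+x_2+x_3$. So one term $h$ equals $x_1+\dots+x_m$ on all of them. As in [6], apply $h$ to the $m$ cyclic shifts of $g$. The result is a near-unanimity operation on the first kind and equals $x_1+\dots+x_m$ on the second. ■

### 4.2. Projections and parity equations.

A *parity equation* is given by finite sets $C_1,\dots,C_n\subseteq A$. It states that the number of indices $i$ with $x_i\in C_i$ is even.

**Theorem 4.** *Let $R\subseteq A^n$ be a finite relation invariant under a conservative $k$-edge operation $e$, and let $t\in A^n\setminus R$. Then $\mathrm{pr}_It\notin\mathrm{pr}_IR$ for some $I$ with $|I|<k$, or $t$ violates a parity equation that holds on $R$.*

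**Proof.** Take a minimal $I$ with $\mathrm{pr}_It\notin\mathrm{pr}_IR$, and suppose that $|I|\ge k$. After projecting we may assume that $I=[n]$. For each $i$ there is then an element $b_i\ne t_i$ such that replacing $t_i$ by $b_i$ gives a tuple of $R$. Let $t^J$ be the result of making this replacement at all $i\in J$. Put
$$p(x,y,z)=e(y,z,x,\dots,x).$$
This operation is conservative, preserves $R$, and satisfies $p(x,y,y)=x$.

*Case 1: $n=2$.* Then $k=2$, and also $p(x,x,y)=y$. Let $C_1=\{c:(c,b_2)\in R\}$ and $C_2=\{c:(t_1,c)\in R\}$, and take $(c,c')\in R$. If $c\in C_1$, then $R$ contains $p((t_1,b_2),(c,b_2),(c,c'))=(t_1,c')$, so $c'\in C_2$. If $c'\in C_2$, then $R$ contains $p((c,c'),(t_1,c'),(t_1,b_2))=(c,b_2)$, so $c\in C_1$. Thus the parity equation holds on $R$. It fails at $t$, since $t_1\in C_1$ and $t_2\notin C_2$.

*Case 2: $n\ge3$.* Let $i\ne j$, and choose $k-2$ further distinct indices $l_3,\dots,l_k$. Since $e(t^{ij},t^i,t^j,t^{l_3},\dots,t^{l_k})=t$, we have
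$$t^{ij}\notin R. \tag{1}$$
The tuple $e(t^j,t^i,t^j,t^{l_3},\dots,t^{l_k})\in R$ agrees with $t$ outside coordinate $i$, where it equals $p(t_i,t_i,b_i)$. Hence
$$p(t_i,t_i,b_i)=b_i\quad\text{for all }i. \tag{2}$$

Let $i,j,l$ be distinct. The tuple $p(t^i,t^j,t^l)$ is $t^{il}$ or $t^{ijl}$, so $t^{ijl}\in R$ by (1). Put $\phi_i(c)=p(c,t_i,b_i)$. The map
$$\pi_{ij}(s)=p(s,t^l,t^{ijl})$$
preserves $R$. It applies $\phi_i$ and $\phi_j$ at coordinates $i$ and $j$ and fixes the other coordinates. By (2), $\phi_i(t_i)=b_i$. Also $\phi_i(b_i)=t_i$, since otherwise $\pi_{ij}(t^i)=t^{ij}$.

Call $c\in\mathrm{pr}_iR$ *moved* if $\phi_i(c)\ne c$. By conservativity, the moved elements split into the set $T_i$ of those sent to $b_i$ and the set $U_i$ of those sent to $t_i$. Note that $t_i\in T_i$ and $b_i\in U_i$.

In a tuple $s\in R$, either all entries are moved or none is. Indeed, suppose that $s_j$ is moved and $s_i$ is not. Then $\pi_{ij}(s)$ and $\pi_{ij}^2(s)$ agree outside coordinate $j$. One of them, $u$, has $t_j$ there, and the other, $v$, has $b_j$. By (2), $p(t^i,u,v)=t^{ij}$, contradicting (1).

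Suppose that all entries of $s\in R$ are moved, and let $J=\{i:s_i\in U_i\}$. The map $\phi_i^2$ sends $T_i$ to $t_i$ and $U_i$ to $b_i$. Applying all the maps $\pi_{ij}^2$ therefore shows that $t^J\in R$. If $|J|$ were even, further maps $\pi_{ij}$ would take $t^J$ to $t$. So $|J|$ is odd.

It follows that the parity equation given by $T_1,U_2,\dots,U_n$ holds on $R$. It fails at $t$. ■

### 4.3. The learning algorithm.

For a tuple $t$, let $\chi(t)$ be the characteristic vector, over the two-element field, of the set $\{(i,t_i):i\in[n]\}$. For a finite set $S$ of tuples and $j\ge1$, let $H(S,j)$ be the set of tuples $t$ such that

- $\mathrm{pr}_It\in\mathrm{pr}_IS$ for every $I$ with $|I|\le j$, and
- $\chi(t)$ lies in the linear span of $\chi(S)$.

This hypothesis is represented by the pair $(S,j)$. It can be evaluated by table lookup and Gaussian elimination, in time polynomial in $n^j$ and the length of the data. The algorithm is a variant of the closure algorithm for intersection-closed classes [15].

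*Step 1.* **set** $S:=\emptyset$ and $j:=1$
*Step 2.* **while** $EQ(H(S,j))$ returns a counterexample $t$ **do**
  *Step 2.1.* **if** $t\notin H(S,j)$ **then set** $S:=S\cup\{t\}$
  *Step 2.2.* **else set** $j:=j+1$
*Step 3.* **return** $(S,j)$

FIGURE 1. A learning algorithm that does not depend on the basis

**Proof of Theorem 2(1).** By Lemmas 1, 2 and 3, $w$ is finite and the target $R=R_\Phi$ is invariant under a conservative $(w+1)$-edge operation. At all times $S\subseteq R$. A parity equation is a homogeneous linear condition on $\chi(t)$, so Theorem 4 gives $H(S,w)\subseteq R$. Thus Step 2.2 is executed at most $w-1$ times, and $j\le w$ throughout.

Each execution of Step 2.1 increases the dimension of the span of $\chi(S)$, or adds a new partial assignment on at most $w$ coordinates. The dimension is at most $N$, and there are at most $N^w+1$ such assignments. Counting the final query, we get the stated bound. The running time is $|\Phi|^{O(w)}$.

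For the lower bound, take a definable clause of width $w$. Take variables $x_{i,l}$, for $i\in[w]$ and $l\in[m]$, with ranges $\{a_i,b_i\}$, so that $N=2wm$. Given $T\subseteq[m]^w$, impose the clause on $(x_{1,l_1},\dots,x_{w,l_w})$ for each $(l_1,\dots,l_w)\in T$. Consider the assignment that, for each $i$, gives $a_i$ to $x_{i,l_i}$ and $b_i$ to the other variables $x_{i,l}$. It satisfies the formula exactly when $(l_1,\dots,l_w)\notin T$. So the VC dimension is at least $m^w$. Maass and Turán [20] proved that learning with improper equivalence queries and membership queries takes a number of queries at least a constant times the VC dimension. ■

The constants in the upper bounds depend only on $w$. With Lemma 3, this proves the positive part of Corollary 1.

**Proof of the positive part of Theorem 3.** Let $Q$ be monotone over $\Gamma$, with range $B$, and let $\varphi$ be existential. We claim that $Qz\,\varphi$ is equivalent to the conjunction of the formulas $\exists(z\in C)\varphi$, taken over all $C\subseteq B$ that meet every accepted fibre of $\varphi$. An accepted fibre meets every such $C$. A rejected fibre $F$ contains no accepted fibre, so $C=B\setminus F$ is one of these sets, and $F$ misses it.

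By induction, every formula of Form($\Gamma,\mathcal Q$) is equivalent to an existential one. Hence it defines an invariant relation. The analysis of the algorithm used only this invariance and the ranges of the free variables. ■

## 5. Appendix: Negative Learnability Results

All the negative results go through one notion.

**Definition 5.** A class of formulas *has $K$-boxes of exponent $r$* if the following holds. For each $i\in[K]$ there is a product $D_i$ of finitely many ranges, with two disjoint nonempty subsets whose members are called *true* and *false*. An *input* $x_{i,\omega}$ is a tuple of variables ranging over $D_i$. For all $m\ge2$ and all nonempty $S_1,\dots,S_K\subseteq[m]$, there is a formula $\beta[S_1,\dots,S_K]$ of size $O(m^r\log m)$ in the inputs $x_{i,\omega}$, $\omega\in S_i$, which holds exactly when

- each of these inputs is true or false, and
- for some $i$, all the inputs $x_{i,\omega}$ with $\omega\in S_i$ are true.

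All conjunctions of these formulas must belong to the class. The constant in the size bound may depend on $K$.

**Theorem 5.** *Suppose that the relations of $\Gamma$ have arity at most $r$, where $r\ge1$, and let $3\le K\le w(\Gamma)$. Then* $\exists_{\mathrm r}$-Form($\Gamma$) *has $K$-boxes of exponent $r$.*

**Theorem 6.** *If $Q$ is not monotone over $\Gamma$, then* Form($\Gamma,\{Q\}$) *has $K$-boxes of exponent 1 for every $K$.*

**Theorem 7.** *Suppose that, for some integer $r\ge1$, a class has $K$-boxes of exponent $r$ for every $K\ge3$. If local generators exist, the class is not polynomially predictable with membership queries.*

By Lemma 3, a basis without a conservative GMM polymorphism has infinite width. So Theorems 5 and 7 give Theorem 2(2). Together with Theorem 6 they give the negative part of Theorem 3. In the negative case of Corollary 1, Lemma 3 shows that the widths $w(\Gamma_i)$ have no finite bound, so for each $K$ some $\Gamma_i$ supplies $K$-boxes.

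**Proof.** (Theorem 5) Take an existential formula defining a clause of width $K$ in variables $y_1,\dots,y_K$, where $y_i$ has range $\{a_i,b_i\}$. Move its quantifiers to the front, and let $\psi$ be the remaining conjunction of atoms. Let $M$ be the set of solutions of $\psi$ within the given ranges, and let $B$ be the union of these ranges. Then $M$ is invariant under $\mathcal C_B$.

Call an index $i$ *rigid* if some ternary $p_i\in\mathcal C_B$ satisfies
$$p_i(x,y,y)=x\ \text{ for all }x,y\in B,\qquad p_i(a_i,a_i,b_i)=b_i .$$
Otherwise call it *flexible*.

*Flexible indices.* Let $u,v$ be tuples whose coordinates run once through the ordered pairs of distinct elements of $B$. Let
$$E_i=\{(p(u,v,v),\,p(a_i,a_i,b_i)):p\in\mathcal C_B\text{ ternary}\}.$$
This is the relation generated by $(u,a_i)$, $(v,a_i)$ and $(v,b_i)$. No two of its coordinates agree on these three tuples, so it is definable by Lemma 1. Since $i$ is flexible, $(u,b_i)\notin E_i$. Moreover, $(x,b_i)\in E_i$ implies $(x,a_i)\in E_i$, as one sees by replacing the third argument of $p$ by the second.

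Call $x$ true if $(x,b_i)\in E_i$. Call it false if $(x,a_i)\in E_i$ and $(x,b_i)\notin E_i$. Thus $v$ is true and $u$ is false.

*Rigid indices.* Here an input is a single variable, with $b_i$ true and $a_i$ false. We have
$$p_i(b_i,a_i,b_i)=b_i, \tag{3}$$
since otherwise $p_i(a^i,a^j,a^{ij})=a^\emptyset$ for $j\ne i$.

An *$i$-fork* is a pair $(s,s')$ of members of $M$ with $s(y_i)=a_i$ and $s'(y_i)=b_i$. Its *support* is the set of variables on which $s$ and $s'$ differ.

*Claim 1. Let $i$ be rigid. If two $i$-forks have supports $X$ and $X'$, then some $i$-fork has its support inside $X\cap X'$.*

Let the forks be $(s,s')$ and $(t,t')$, and write $p=p_i$. Define the following members of $M$:
$$s^1=p(s,s,s'),\quad s^2=p(s,t,t'),\quad s^3=p(s^2,s,s^1),\quad s^4=p(s,s^2,s^3).$$
Using (3), we see that their values at $y_i$ are $b_i,b_i,b_i,a_i$. So $(s^4,s^1)$ is an $i$-fork. At each variable, $s^1$ agrees with $s$ or with $s'$, and therefore $p(s,s,s^1)=s^1$.

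Outside $X$ we have $s^1=s$, hence $s^3=s^2$ and $s^4=s=s^1$. Outside $X'$ we have $s^2=s$, hence $s^3=s^1$ and $s^4=s^1$. This proves the claim.

For each rigid $i$ there is consequently an $i$-fork $(s_i,s_i')$ whose support $V_i$ lies in the support of every $i$-fork. Note that $y_i\in V_i$.

*Claim 2. Let $i$ be rigid and $j\ne i$. Then $y_j\notin V_i$. If $j$ is also rigid, then $V_i\cap V_j=\emptyset$.*

Since $K\ge3$, there are $s,s',s''\in M$ whose values at $(y_i,y_j)$ are $(a_i,a_j)$, $(b_i,a_j)$ and $(a_i,b_j)$. The fork $(s,s')$ shows that $y_j\notin V_i$. The solution $p_i(s'',s,s')$ has values $(b_i,b_j)$. At a variable of $V_i\cap V_j$ it would thus differ from each of $s,s',s''$. This is impossible, because $p_i$ is conservative. The claim follows.

For rigid $i$ put $\mu_i(s)=p_i(s,s_i,s_i')$. This map preserves $M$ and acts on each variable separately. It changes nothing outside $V_i$, and it sends the value $a_i$ at $y_i$ to $b_i$.

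*The formula.* For each rigid $i$, replace each variable $z\in V_i$ by copies $z^\omega$, $\omega\in S_i$, with the same range. The copy $y_i^\omega$ is the input $x_{i,\omega}$. The remaining variables are not copied. By Claim 2 they include $y_i$ for every flexible $i$.

For $\bar\omega\in S_1\times\dots\times S_K$, let $\psi^{\bar\omega}$ be $\psi$ with every $z\in V_i$ replaced by $z^{\omega_i}$. This is well defined because the sets $V_i$ are disjoint. Form the conjunction of

- all distinct atoms occurring in the formulas $\psi^{\bar\omega}$, and
- the formulas $E_i(x_{i,\omega},y_i)$ for flexible $i$ and $\omega\in S_i$.

Quantify all variables except the inputs existentially, and call the result $\beta$. An atom of $\psi$ has at most $r$ variables, so it has at most $m^r$ distinct copies. Hence $|\beta|=O(m^r\log m)$.

Suppose that $\beta$ holds. Then every input is true or false. If for every $i$ some input $x_{i,\omega_i}$ were false, the values of the variables of $\psi^{\bar\omega}$ would form a member of $M$ with $y_i=a_i$ for all $i$. There is no such member.

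Conversely, suppose that every input is true or false, and that all inputs with first index $l$ are true. Take $s\in M$ with $s(y_l)=b_l$ and $s(y_i)=a_i$ for $i\ne l$. Give each uncopied variable its value in $s$. Give a copy $z^\omega$, $z\in V_i$, the value $\mu_i(s)(z)$ if $i\ne l$ and $x_{i,\omega}$ is true, and the value $s(z)$ otherwise.

This agrees with the inputs at the rigid indices, and it satisfies the conjuncts $E_i(x_{i,\omega},y_i)$. Since the $V_i$ are disjoint, each $\psi^{\bar\omega}$ is evaluated at the image of $s$ under a composition of some of the maps $\mu_i$. That image lies in $M$. So $\beta$ holds. ■

**Proof.** (Theorem 6) Let $B$ be the range of $Q$. Take an existential formula $\varphi(x,z)$ with a rejected fibre $F_1$ that contains an accepted fibre. Replace $\varphi$ by the conjunction of $|B|$ copies of it that share only $z$. The old fibres remain fibres, and the fibres are now closed under intersection. Let $F_0$ be maximal among the accepted fibres inside $F_1$. Let $u_0,u_1$ be tuples with fibres $F_0,F_1$, and pick $c\in F_1\setminus F_0$. Below, tuples of variables in the place of $x$ have as ranges the corresponding entries of $u_0$ and $u_1$.

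If $F_0=\emptyset$, then $Qz\,(\varphi(u_1,z)\wedge\theta)$ is equivalent to $\neg\theta$ for every formula $\theta$ not containing $z$. Call an input $x$ true if $\varphi(x,c)$ holds, and false otherwise. Take
$$\beta=\neg\bigwedge_i\neg\bigwedge_{\omega\in S_i}\varphi(x_{i,\omega},c).$$

Otherwise pick $c_0\in F_0$. An input is now a single variable, with $c_0$ true and $c$ false. Take
$$\beta=\exists v_1\dots\exists v_K\Big[\bigwedge_i\bigwedge_{a\in F_0}\varphi(v_i,a)\ \wedge\ \bigwedge_i\bigwedge_{\omega\in S_i}\varphi(v_i,x_{i,\omega})\ \wedge\ Qz\Big(\varphi(u_1,z)\wedge\bigwedge_i\varphi(v_i,z)\Big)\Big].$$
Suppose that every index $i$ has a false input. Then the first two conjuncts force the set tested by $Q$ to be a fibre between $F_0\cup\{c\}$ and $F_1$. It is rejected, by the maximality of $F_0$. If instead all inputs with first index $l$ are true, choose $v_l=u_0$ and $v_i=u_1$ for $i\ne l$. The first two conjuncts hold, and the tested set is $F_0$, which is accepted. ■

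**Proof.** (Theorem 7) Suppose that a predictor runs in time at most $s^c$ for $\epsilon=1/4$, where $c\ge1$ is an integer. Put $D=c(2r+1)$. Let $G=G_n$ be a local generator, where $d\ge2$ and $n$ is a large power of two.

*The pseudorandom function.* Split the output of $G$ into blocks $G^1,\dots,G^n$ of $n$ bits each. Following [14], define $F_\sigma:[n]^{D+1}\to\{0,1\}$ by
$$F_\sigma(j_1,\dots,j_D,i)=\text{the $i$th bit of }G^{j_1}(G^{j_2}(\cdots G^{j_D}(\sigma)\cdots)).$$
The whole table of $F_\sigma$ is computed with polynomially many calls to $G$. Replace their outputs by uniform strings one at a time, starting with the call on $\sigma$. This hybrid argument shows that polynomial-size circuits have negligible advantage in distinguishing the table from a uniform one.

*Labellings.* Index the output bits of $G$ by $\Omega=[n]^2$, where $(j,i)$ denotes bit $i$ of block $j$. Write bit $\omega$ as
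$$P_\omega(\sigma_{\iota_1(\omega)},\dots,\sigma_{\iota_d(\omega)}).$$
Let $[K]$ be the set of nodes of the complete $d$-ary tree with $D$ levels. Thus $K\ge3$ is a constant. A labelling $\bar\omega\in\Omega^K$ is *valid* if

- labels on the same level have the same first component, and
- the label of the $h$th child of a node labelled $\omega$ has second component $\iota_h(\omega)$.

Valid labellings correspond bijectively to the arguments $(j_1,\dots,j_D,i)$. Here $j_1,\dots,j_D$ are the first components, read from the root down, and $i$ is the second component at the root.

Every labelling, valid or not, can be evaluated. A leaf labelled $\omega$ has value $G(\sigma)_\omega$. An inner node labelled $\omega$ applies $P_\omega$ to the values of its children. For a valid labelling, the value of the root is the corresponding value of $F_\sigma$.

For any $F:[n]^{D+1}\to\{0,1\}$, let $U_F\subseteq\Omega^K$ consist of the invalid labellings and the valid labellings at which $F$ is 0.

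*Claim. $U_{F_\sigma}$ is a union of $O(\log n)$ nonempty products $S_1\times\dots\times S_K$.*

A labelling lies in $U_{F_\sigma}$ exactly when it is invalid or its root has value 0. Validity consists of a constant number of equalities, each between a number determined by one label and a number determined by another. Such an equality fails exactly when, in some binary position, the two digits are $0,1$ or $1,0$. Each of these $O(\log n)$ events is a product.

The value of the root is determined by the predicates at the inner nodes and the bits at the leaves. There are only constantly many choices for these data, and each choice defines a product. This proves the claim.

*The target.* Identify $\Omega$ with $[n^2]$. Let $\Phi_\sigma$ be the conjunction of the formulas $\beta[S_1,\dots,S_K]$ for the products in the claim. Its size is $O(n^{2r}\log^2n)$, which is at most $s=n^{2r+1}$ for large $n$.

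For any $F$, let $C_F$ be the set of assignments to the inputs $x_{i,\omega}$, $i\in[K]$, $\omega\in\Omega$, such that

- every input is true or false, and
- for every $\bar\omega\in U_F$, some $x_{i,\omega_i}$ is true.

Each label at each node extends to an invalid labelling, so every input belongs to some conjunct of $\Phi_\sigma$. By distributivity, $\Phi_\sigma$ therefore defines $C_{F_\sigma}$. In particular, the answers to all membership queries depend only on the table of $F_\sigma$, and not otherwise on $\sigma$. Given the table of any $F$, membership in $C_F$ is decided by a circuit of size polynomial in $n$, because $K$ is constant.

Fix one true and one false value for each $i$. For a valid $\bar\omega$, let $X(\bar\omega)$ make the inputs $x_{i,\omega_i}$ false and all other inputs true. Then $X(\bar\omega)\in C_F$ exactly when $F$ is 1 at $\bar\omega$.

*The distinguisher.* Given a table $F$, run the predictor for at most $s^c=n^D$ steps with target $C_F$. Draw the examples $X(\bar\omega)$ with $\bar\omega$ uniform among the valid labellings. Take the prediction to be 0 if time runs out, and accept if the prediction is correct. This test has polynomial-size randomized circuits. When $F=F_\sigma$, it accepts with probability at least $3/4$.

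Now let $F$ be uniform. Fix the coins of the predictor and the sequence of its training points. The labels and query answers form a string of at most $n^D$ bits, and this string determines the prediction as a function of the test point. So the prediction function belongs to a list of at most $2^{n^D+1}$ functions that does not depend on $F$.

By Hoeffding's inequality, each function on the list agrees with $F$ on more than two thirds of the $n^{D+1}$ arguments with probability at most $\exp(-n^{D+1}/18)$. By the union bound, the test accepts with probability at most $2/3+o(1)$.

The test thus has constant advantage for infinitely many $n$. This contradicts the pseudorandomness of the table of $F_\sigma$. ■
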